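# NEARLY SHARP ESTIMATES OF THE DUALITY GAP FOR SEPARABLE PROBLEMS WITH NONNEGATIVE RESOURCE INCREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bertsekas and Sandell bounded the duality gap of a separable problem with $m$ coupling inequalities by $(m+1)E$, where $E$ is the largest nonconvexity of a term. We consider problems whose terms can be rounded down by steps that cost at most $\delta$ and whose resource increments lie in a set $G$ of nonnegative vectors. Every problem with finite constraint sets that satisfies their assumptions is of this kind, and for 0–1 problems one can take $\delta=E$. We prove that the gap is $O(\delta\tau\sqrt{\ln(em/\tau)})$, where $\tau\le m$ depends only on $G$. The number $\tau$ is at most the barrier parameter of any cone through which $G$ factors, and it can stay bounded while the rank of $G$ equals $m$. The estimate has the best possible order in $m$ and $\tau$. Moreover, for every individual $G$ it gives the worst gap over such problems to within a factor $O((1+\ln m)^2)$.

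## 1. INTRODUCTION

Lagrangian relaxation splits a separable problem into small subproblems, and its value in the nonconvex case depends on the size of the duality gap. Aubin and Ekeland [1] used the Shapley–Folkman theorem to bound the gap independently of the number of terms. Bertsekas and Sandell [2] obtained the bound $(m+1)E$ under assumptions suited to integer programming. For linear constraints, Udell and Boyd [3] lowered it to the sum of the $m$ largest nonconvexities. Bi and Tang [4] refined it further by recording how many points are mixed in each term. All these estimates count constraints, and they are of order $m$ for a 0–1 problem with $m$ independent active constraints and many terms of comparable cost. Other refinements perturb the right-hand side [5] or require smoothness [6].

Our purpose is to replace the count by a quantity $\tau$ that reflects what the constraints are, and to show that it is nearly the right quantity for every nonnegative constraint matrix. The constraints are met exactly, and no Slater condition is imposed. For example, let $p_1,\dots,p_m$ and $q_1,\dots,q_I$ be points of a Euclidean space of any dimension, and consider maximizing $\sum_i x_i$ subject to $x_i\in\{0,1\}$ and $\sum_i|p_j-q_i|^2x_i\le b_j$ for $j=1,\dots,m$, where $b\ge0$. The matrix can have rank $m$, and the estimates of [2]–[4] can all be at least $m$. Ours is $O(\sqrt{\ln m})$. Our constant is large, so the gain concerns problems in which $m/\tau$ is large.

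The closest earlier result known to us is the spectral rounding theorem of Lau and Zhou [7]. For a covering matrix inequality of order $\nu$ with rank one terms, it rounds a fractional solution of cost $w$ to a feasible one of cost at most $(1+6\varepsilon)w+15\nu\delta/\varepsilon$, where $0<\varepsilon<1/4$. With $m\ge\nu$ fractional variables the loss is $O(\delta\sqrt{\nu m})$. For $m$ scalar consequences of such an inequality we obtain $O(\delta\nu\sqrt{\ln(em/\nu)})$, with terms of any rank.

Reserving resources to absorb rounding errors is a familiar idea; see [8]. Our use of Euclidean factorizations, and their comparison with determinants and volumes, follows work on hereditary discrepancy [9],[10] that builds on Banaszczyk's theorem [11]. We also use the balancing principle behind the proof of the Komlós conjecture by Guo, Fang and Lu [12], in the form given by Karingula and Lovett [13].

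## 2. AN UPPER ESTIMATE OF THE DUALITY GAP

The problem is

$$\text{(P)}\qquad \text{minimize}\ \sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_{i=1}^I h_i(x_i)\le b,$$

where $f_i:X_i\to R$, $h_i:X_i\to R^m$ and $b\in R^m$. Vector inequalities are componentwise, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. Put $Y_i=\{(h_i(x),f_i(x))\mid x\in X_i\}$. The following assumptions are implied by those of the same names in [2].

**Assumption A1:** Problem (P) is feasible.

**Assumption A2:** Each $Y_i$ is compact.

**Assumption A3:** For each $i$ and each $(z,w)\in\operatorname{conv}(Y_i)$, some $x\in X_i$ satisfies $h_i(x)\le z$.

Let $\rho_i(k)$ be the least $\rho\ge0$ such that, for every convex combination $(z,w)$ of $k$ points of $Y_i$, some $x\in X_i$ satisfies $h_i(x)\le z$ and $f_i(x)\le w+\rho$. Thus $\rho_i(1)=0$. Put $\rho_i=\sup_k\rho_i(k)$ and $E=\max_i\rho_i$. These are no larger than the corresponding scalars of [2], by Eqs. 14 and 15 of that paper. For a set $J$ of terms define

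$$\rho(J)=\max\Big\{\sum_{i\in J}\rho_i(k_i)\ \Big|\ k_i\ge1,\ \sum_{i\in J}(k_i-1)\le m\Big\}\le mE. \tag{1}$$

This is the form of the estimate in [4].

Let $G\subset R^m_+$ contain a nonzero vector, and let $\delta\ge0$. We say that term $i$ *has steps in* $(G,\delta)$ if for every $y\in\operatorname{conv}(Y_i)$ there are $x^0,\dots,x^k\in X_i$ such that some convex combination of the points $(h_i(x^l),f_i(x^l))$ is $\le y$, and

$$h_i(x^l)-h_i(x^0)\in G,\qquad f_i(x^0)-f_i(x^l)\le\delta,\qquad l=1,\dots,k. \tag{2}$$

We call $x^0$ the *base point*. It may depend on $y$.

If $h_i(X_i)$ has a least element $h_i(x^0)$, it suffices that $G$ contain the vectors $h_i(x)-h_i(x^0)$ and that $\delta\ge\max f_i-\min f_i$. This range is the overestimate of $\rho_i$ proposed in [2].

*When $X_i$ is finite, Assumption A3 forces a least element to exist.* Indeed, for $\mu>0$, Assumption A3 shows that every minimizer of $\mu'z$ over $\operatorname{conv}(h_i(X_i))$ belongs to $h_i(X_i)$. The minimizers form a finite convex set, so there is just one. It is locally constant in $\mu$, hence the same for all $\mu>0$, and so it is a least element.

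In two common cases one can take $\delta=\rho_i$. If $X_i=\{x^0,x^1\}$ and $h_i(x^1)-h_i(x^0)$ is nonnegative and nonzero, then $\rho_i=\max\{f_i(x^0)-f_i(x^1),0\}$; if the difference is zero, use the cheaper point as base. If $X_i$ is an interval of integers, $f_i$ is convex, and $h_i(x)=\pm xc$ with $0\ne c\in G$, the same reasoning applies to pairs of consecutive integers.

We next define $\tau$. Let $T\subset R^m_+$ be finite. Call $s\in R_+^m$ a *margin* for $T$ if some Euclidean space contains vectors $u_1,\dots,u_m$ and $a_c$, $c\in T$, with

$$c_j=u_j'a_c,\qquad |a_c|\le1,\qquad |u_j|\le s_j\qquad\text{for all } j \text{ and } c. \tag{3}$$

For $s>0$ this says that the matrix $(c_j/s_j)$ has $\gamma_2$ norm at most one [9]. Let $S(T)$ be the set of margins, and put

$$\sigma(T)=\min\Big\{\sum_{c\in T}\zeta_c\ \Big|\ \zeta\ge0,\ \sum_{c\in T}\zeta_c\,c\in S(T)\Big\},\qquad \tau(G)=\sup_{T\subset G\text{ finite}}\sigma(T). \tag{4}$$

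Thus $\sigma(T)$ is the fractional number of steps that must be given up to free a margin. Taking $T=\{c\}$ with $c\neq0$ shows that $\tau(G)\ge1$.

**Lemma 1:** The set $S(T)$ is closed and convex, the minimum in Eq. 4 is attained, and

$$\sigma(T)=\sup\Big\{\inf_{s\in S(T)}\mu's\ \Big|\ \mu>0,\ \mu'c\le1\text{ for all }c\in T\Big\}. \tag{5}$$

**Proof:** Projecting the $u_j$ on the span of the $a_c$ bounds the dimension in Eq. 3, so $S(T)$ is closed by compactness. Orthonormal $a_c$ show that $\sum_{c\in T}c\in S(T)$. Hence the minimum is attained.

Let $s,\bar s$ be margins, with vectors $u_j,a_c$ and $\bar u_j,\bar a_c$, and let $0<\alpha<1$. If $s_j\bar s_j=0$, coordinate $j$ vanishes on $T$ and is represented by the zero vector. Otherwise put $r_j=(\alpha/s_j+(1-\alpha)/\bar s_j)^{-1}$. The vectors

$$\big(\sqrt\alpha\,a_c,\ \sqrt{1-\alpha}\,\bar a_c\big),\qquad r_j\big(\sqrt\alpha\,u_j/s_j,\ \sqrt{1-\alpha}\,\bar u_j/\bar s_j\big)$$

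have inner product $c_j$ and norms at most $1$ and $r_j$. Since $r_j\le\alpha s_j+(1-\alpha)\bar s_j$, convexity follows.

The inequality $\ge$ in Eq. 5 holds because $\mu'\sum_c\zeta_cc\le\sum_c\zeta_c$. Conversely, let $0<r<\sigma(T)$. The compact convex set $\{\sum_c\zeta_cc\mid\zeta\ge0,\ \sum_c\zeta_c\le r\}$ misses $S(T)$, and $S(T)+R_+^m=S(T)$. Strict separation gives $\mu\ge0$ with $r\max_c\mu'c<\inf_{S(T)}\mu's$. This persists when a small positive vector is added to $\mu$. Now rescale so that $\max_c\mu'c=1$. Q.E.D.

The next lemma bounds $\tau$ when $G$ factors through a cone in the sense of [15].

**Lemma 2:** Let $K$ be a finite-dimensional closed convex pointed cone with nonempty interior that has a logarithmically homogeneous self-concordant barrier $F$ with parameter $\nu$. If $G\subset L(K)\subset R_+^m$ for a linear map $L$, then $\tau(G)\le\nu$.

**Proof:** We use these standard facts ([16], Chapter 2). Every interior point $p$ of the dual cone $K^*$ equals $-\nabla F(\bar g)$ for some interior point $\bar g$ of $K$, and $p'\bar g=\nu$. The matrix $H=\nabla^2F(\bar g)$ is positive definite, $|H^{1/2}g|\le p'g$ for $g\in K$, and $\bar g+y\in K$ whenever $|H^{1/2}y|\le1$. The last fact gives $|H^{-1/2}l|\le l'\bar g$ for $l\in K^*$.

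Take $T\subset G$ and $\mu$ as in Eq. 5, and write $c=Lg_c$ with $g_c\in K$. The rows $l_j$ of $L$ lie in $K^*$. Given $\varepsilon>0$, choose $p_0$ interior to $K^*$ with $p_0'g_c\le\varepsilon$ for all $c\in T$, and put $p=L'\mu+p_0$. The vectors

$$a_c=H^{1/2}g_c/(1+\varepsilon),\qquad u_j=(1+\varepsilon)H^{-1/2}l_j$$

satisfy $u_j'a_c=c_j$, $|a_c|\le1$, and $\sum_j\mu_j|u_j|\le(1+\varepsilon)(p-p_0)'\bar g\le(1+\varepsilon)\nu$. Apply Eq. 5. Q.E.D.

Lemma 2 has the following consequences.

(a) The orthant gives $\tau(G)\le m$. More precisely, $\tau(G)$ is at most the dimension $d$ of $\operatorname{span}(G)$, since the cone $\operatorname{span}(G)\cap R_+^m$ has a barrier with parameter at most $d$ [17].

(b) Suppose $c_j=\operatorname{tr}(U_jA_c)$ for all $c\in G$, with positive semidefinite matrices $U_j,A_c$ of order $\nu$. The barrier $-\ln\det$ gives $\tau(G)\le\nu$, although $d$ can be $\nu(\nu+1)/2$.

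(c) A Lorentz cone of any dimension gives $\tau(G)\le2$, and a product of $q$ such cones gives $\tau(G)\le2q$. This covers the example of Section 1. Take the rotated Lorentz cone $\{(\alpha,\beta,y)\mid\alpha,\beta\ge0,\ \alpha\beta\ge|y|^2\}$, the points $(1,|q_i|^2,q_i)$, and the map with coordinates $|p_j|^2\alpha+\beta-2p_j'y$.

The dual problem is

$$\text{(D)}\qquad\text{maximize}\ \ \sum_{i=1}^I\min_{x\in X_i}\big[f_i(x)+\mu'h_i(x)\big]-\mu'b\quad\text{subject to}\quad\mu\ge0.$$

Write $\inf(P)$ and $\sup(D)$ for the two optimal values. Under A1 and A2 the minimax theorem gives ([2], Eq. 10)

$$\sup(D)=\min\Big\{w\ \Big|\ (z,w)\in\sum_i\operatorname{conv}(Y_i),\ z\le b\Big\}. \tag{6}$$

**Proposition 1:** Let A1 through A3 hold. Suppose that every term outside a set $J$ has steps in $(G,\delta)$, and let $\tau=\tau(G)$. Then

$$\inf(P)-\sup(D)\ \le\ \rho(J)+1250\,\delta\,\tau\sqrt{\ln(em/\tau)}. \tag{7}$$

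In particular, if all $X_i$ are finite, Eq. 7 holds with $J=\emptyset$, with $G$ containing the increments of the $h_i$ over their least values, and with $\delta=\max_i(\max f_i-\min f_i)$. If all $X_i$ have two points, it holds with the same $J$ and $G$ and with $\delta=E$.

The proof gives up some fractional weight to create a margin, and then rounds within that margin. The difficulty in the first step is that the weights required by Eq. 4 may exceed those available.

**Lemma 3:** Let $c^1,\dots,c^N\in G$, $\lambda\in R_+^N$ and $t>0$. There is a vector $\zeta$ with $0\le\zeta\le\lambda$ and $\sum_n\zeta_n\le t\tau(G)$ such that $t^{-1}\sum_n\zeta_nc^n$ is a margin for $\{c^n\mid\zeta_n<\lambda_n\}$.

**Proof:** Let $\zeta$ grow from zero during the time interval $[0,t]$. Call $n$ active while $\zeta_n<\lambda_n$, and let $T$ be the current set of vectors $c^n$ with $n$ active. By Eq. 4 we can increase the active coordinates at constant rates, with sum at most $\tau(G)$, so that the velocity of $\sum_n\zeta_nc^n$ lies in $S(T)$. If $T$ is empty, use velocity zero. Choose new rates whenever an index ceases to be active, which happens at most $N$ times.

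Since $T$ only shrinks, every velocity is a margin for the final $T$. By convexity, so is the average velocity. Q.E.D.

For a random vector $Z$, let $\Delta(Z,w)$ be the total variation distance between the laws of $Z$ and $Z+w$. It is even and subadditive in $w$. The following theorem is Lemma 1.4 of [13], stated for densities. The proof is that of [13], and we include it for completeness.

**Balancing Theorem:** Let $Z$ have mean zero and a density $p$ on $R^n$ with bounded support. If $\Delta(Z,6w_l)\le1/3$ for $l=1,\dots,L$, then $\sum_l\varepsilon_lw_l\in\operatorname{conv}\{p>0\}$ for some signs $\varepsilon_l=\pm1$.

**Proof:** Allow $p$ to be a density on $R^n\times\{0,1\}^k$ with any mean $\bar y$, translations acting on the first factor. The hypothesis reads $\int\min\{p(y),p(y+6w_l)\}\,dy\ge2/3$. We show by induction on $L$, for all $k$, that some $\bar y+\sum_l\varepsilon_lw_l$ lies in $\operatorname{conv}\{p>0\}$. For $L=0$ this is the usual property of a mean.

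Put $w=w_L$. Let $q(y,0)$ be half the larger, and $q(y,1)$ half the smaller, of $p(y+3w)$ and $p(y-3w)$. Then $q$ is a density with mean $(\bar y,\beta)$, where $\beta\ge1/3$. The map $p\mapsto q$ is monotone, preserves integrals and commutes with translations. Applying it to $\min\{p,p(\cdot+6w_l)\}$ shows that $q$ inherits the hypothesis.

By induction, some $(\bar y+\sum_{l<L}\varepsilon_lw_l,\ \beta)$ is a convex combination of points where $q>0$. Those with last coordinate $0$ have total weight $1-\beta$, and each can be moved into $\{p>0\}$ by $3w$ or by $-3w$. These moves shift the combination by $\alpha w$ with $|\alpha|\le2$. The other points can be moved both ways, so splitting their weights adds any multiple of $w$ with coefficient in $[-1,1]$. The total can therefore be made $w$ or $-w$. Q.E.D.

**Lemma 4:** Let $W=UA$ be an $m\times N$ matrix, where the rows of $U$ and the columns of $A$ have norm at most one. Let $v\in[0,1]^N$ and $0<\eta\le1/e$, and let the indices $1,\dots,N$ be partitioned into groups. There is a set $B$ of at most $\eta m$ indices with the following property. If $y\ge0$ vanishes on $B$ and has sum at most one on each group, then there are $\chi\in\{0,1\}^N$, with sum at most one on each group, and $r\in R^N$ such that

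$$\|r\|_\infty\le200\eta,\qquad\|W(\chi-y-r)\|_\infty\le900\sqrt{\ln(1/\eta)},\qquad|v'(\chi-y)|\le200. \tag{8}$$

**Proof:** We first damp the large singular values of $A$, a smooth form of the device of projecting them out (see, e.g., [18]). Put $H=A'A$ and $P=(\mathrm{Id}+\eta^2H)^{-1}$. Split the $n$th unit vector as $e_n=p_n+q_n$, where $p_n=Pe_n$ and $q_n=\eta^2HPe_n$. Then

$$|Ap_n|^2+\eta^{-2}|q_n|^2=e_n'HPe_n\le e_n'He_n\le1. \tag{9}$$

The operator norm of $AP$ is at most $\max_{s\ge0}s/(1+\eta^2s^2)=1/(2\eta)$. Each row of $WP=UAP$ thus has norm at most $1/(2\eta)$, so $\sum_n|Wp_n|^2\le m/(4\eta^2)$. Hence the set

$$B=\{n\mid|Wp_n|^2>1/(4\eta^3)\}$$

has at most $\eta m$ elements. Define $w_n=(Wp_n,\ q_n/\eta,\ v_n)\in R^{m+N+1}$.

We next construct a random vector whose law changes little under small shifts along $w_n$, $n\notin B$. Let $g$ be a standard Gaussian vector in the domain of $U$, so that $\Delta(g,a)\le|a|/\sqrt{2\pi}\le0.4|a|$. Independently, let $\xi\in R^{m+N+1}$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$ (compare [12],[13],[19]). If $\varphi$ is the square root of the density of $\xi$, then $\int(w'\nabla\varphi)^2=\pi^2|w|^2/4$, because the mixed terms vanish. The Cauchy–Schwarz inequality gives

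$$\Delta(\xi,w)\le\|\varphi(\cdot+w)-\varphi\|_{L^2}\le2|w|. \tag{10}$$

Put $\kappa=1+\sqrt{6\ln(1/\eta)}$, let $\operatorname{clip}$ truncate each coordinate to $[-\kappa,\kappa]$, and define

$$Z=(\operatorname{clip}(Ug),0,0)+\xi.$$

This vector is symmetric and has a density that vanishes outside the box $Q=[-\kappa-1,\kappa+1]^m\times[-1,1]^{N+1}$.

Fix $n\notin B$. Put $\theta=0.03$ and $a=\theta Ap_n$, so that $|a|\le\theta$ by Eq. 9. Let

$$\tilde Z=(\operatorname{clip}(U(g+a)),0,0)+\xi,\qquad D=Ua-\operatorname{clip}(U(g+a))+\operatorname{clip}(Ug).$$

The laws of $Z$ and $\tilde Z$ are at distance at most $0.4\theta$, and

$$Z+\theta w_n=\tilde Z+(D,\ \theta q_n/\eta,\ \theta v_n).$$

We have $|D_j|\le|(Ua)_j|\le1$, and $D_j=0$ unless $|(Ug)_j|>\kappa-1$. That event has probability at most $e^{-(\kappa-1)^2/2}=\eta^3$. Hence $\mathbb E|D|^2\le\eta^3\theta^2|Wp_n|^2\le\theta^2/4$. Conditioning on $g$ and using Eqs. 9 and 10, we obtain

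$$\Delta(Z,\theta w_n)\le0.4\theta+2(\theta/2+\theta+\theta)=0.162<1/6. \tag{11}$$

Finally we round one binary digit at a time, as in [14]. Add to each group a dummy index, with $w_n=0$, whose weight brings the group sum to one. Suppose all weights are multiples of $2^{-k}$, where $k\ge1$. In each group an even number of them are odd multiples. Arrange those indices in pairs $(n,\bar n)$ within the groups; none of them lies in $B$.

Since $\theta=6/200$, Eq. 11 lets us apply the Balancing Theorem to the vectors $(w_n-w_{\bar n})/200$. Transfer weight $2^{-k}$ within each pair, in the direction given by its sign. The weights become nonnegative multiples of $2^{-k+1}$, the group sums and zero weights are preserved, and $\sum_ny_nw_n$ changes by an element of $2^{-k}\cdot200Q$. Continuing down to $k=1$ gives a vector $\chi$ of the required form with

$$\sum_n(\chi_n-y_n)w_n\in200Q. \tag{12}$$

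A general $y$ is a limit from below of dyadic vectors. There are finitely many $\chi$ and $Q$ is closed, so Eq. 12 again holds for some $\chi$.

Put $r=\sum_n(\chi_n-y_n)q_n$, so that $\chi-y-r=P(\chi-y)$. Since $200(\kappa+1)\le900\sqrt{\ln(1/\eta)}$, Eq. 12 gives Eq. 8. Q.E.D.

**Proof of Proposition 1:** Choose points of the sets $\operatorname{conv}(Y_i)$ whose sum attains the minimum in Eq. 6. For $i\in J$, write the chosen point as a finite convex combination of points of $Y_i$. For $i\notin J$, replace it by a combination satisfying Eq. 2.

Keep these finitely many points fixed, and minimize the total cost over their weights, subject to the $m$ resource constraints and the $I$ normalizations. This linear program has value at most $\sup(D)$. A basic optimal solution has at most $I+m$ positive weights. If $k_i$ of them belong to term $i$, then $\sum_i(k_i-1)\le m$.

Terms with $k_i=1$ need no rounding. The terms in $J$ can be rounded with no increase in resource use, at a total cost of at most $\rho(J)$. The remaining terms have $k_i\ge2$, so together they have at most $2m$ positive weights. In these terms, move to the base point the weight of any point that costs more than the base point. Neither cost nor resource use increases.

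Number the nonbase points that still have positive weight $n=1,\dots,N$, where $N\le2m$, and group them by term. Point $n$ has weight $\lambda_n$, resource increment $c^n\in G$, and saving $\delta v_n$ relative to its base point, with $v_n\in[0,1]$. It suffices to find $\chi\in\{0,1\}^N$, with sum at most one on each group, such that

$$\sum_n\chi_nc^n\le\sum_n\lambda_nc^n,\qquad v'(\lambda-\chi)\le1250\,\tau\sqrt{\ln(em/\tau)}. \tag{13}$$

Each term then takes the point selected by $\chi$, or its base point if none is selected.

Recall that $1\le\tau\le m$, and put

$$\eta=\frac{\tau}{em},\qquad t=900\sqrt{\ln(1/\eta)},\qquad\bar\lambda_n=\max\{\lambda_n-200\eta,\,0\}.$$

Lemma 3, applied to $\bar\lambda$, gives $\zeta$ such that $s=t^{-1}\sum_n\zeta_nc^n$ is a margin for the vectors indexed by $\mathcal A=\{n\mid\zeta_n<\bar\lambda_n\}$. The matrix with these columns equals $\operatorname{diag}(s)\,UA$, with $U$ and $A$ as in Lemma 4. Apply that lemma on $\mathcal A$, with $y_n=\bar\lambda_n-\zeta_n$ on $\mathcal A\setminus B$ and $y_n=0$ on $B$. Put $\chi_n=y_n=0$ outside $\mathcal A$.

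Since $c^n\ge0$, Eq. 8 gives

$$\sum_n\chi_nc^n\le\sum_{n\in\mathcal A}(y_n+r_n)c^n+ts\le\sum_{n\in\mathcal A}(y_n+200\eta)c^n+\sum_n\zeta_nc^n\le\sum_n\lambda_nc^n.$$

The last inequality holds because $\bar\lambda_n=\lambda_n-200\eta$ on $\mathcal A$, while $\zeta_n\le\lambda_n$ elsewhere.

Moreover $y\le\lambda$, and

$$\sum_n(\lambda_n-y_n)\le200\eta N+\sum_n\zeta_n+\eta m\le401\tau/e+t\tau.$$

By Eq. 8, $v'(\lambda-\chi)\le148\tau+t\tau+200$. Since $\tau\ge1$ and $\ln(1/\eta)\ge1$, Eq. 13 follows. Q.E.D.

Taking for $J$ the set of all terms, with $\delta=0$, reduces Eq. 7 to the bound in Eq. 1. The best choice of $J$ is therefore never worse than that bound or than $(m+1)E$.

At the other extreme, let $J=\emptyset$ and $\tau(G)\le\nu\le m$. The function $x\sqrt{\ln(em/x)}$ increases on $[1,m]$, so the gap per term satisfies

$$\frac{\inf(P)-\sup(D)}{I}\le\frac{1250\,\delta\,\nu\sqrt{\ln(em/\nu)}}{I}. \tag{14}$$

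For fixed $E>0$, the estimate $(m+1)E/I$ of [2] tends to zero only if $m=o(I)$. For fixed $\delta$ and $\nu$, the right side of Eq. 14 tends to zero as soon as $\ln m=o(I^2)$.

## 3. LOWER ESTIMATES OF THE DUALITY GAP

To test Eq. 7 it is enough to consider the 0–1 problems

$$\text{minimize}\ -\sum_iv_ix_i\quad\text{subject to}\quad x_i\in\{0,1\},\quad\sum_ix_ic^i\le b, \tag{15}$$

with $c^i\in G$, $0\le v_i\le1$ and $b\ge0$. They satisfy A1 through A3, and all their terms have steps in $(G,1)$. Other values of $\delta$ are obtained by scaling the cost.

**Proposition 2:** (a) Let $G\subset R_+^m$ span a space of dimension $d\ge1$. Some problem of the form of Eq. 15 has

$$\inf(P)-\sup(D)\ge\frac{\tau(G)}{15(1+\ln d)^{3/2}}.$$

(b) Let $2\le\nu\le m$. There are a set $G\subset R_+^m$ with $\tau(G)\le\nu$ and a problem of the form of Eq. 15 for which

$$\inf(P)-\sup(D)\ge\frac{\nu}{12}\sqrt{\ln(em/\nu)}.$$

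**Proof:** (a) We reduce the claim to a rounding problem in the $\ell_1$ norm, which we treat by a volume argument in the manner of [9],[10],[14].

By Eq. 5 there are a finite $T\subset G$ and $\mu>0$ such that $\mu'c\le1$ on $T$ and $\mu's\ge0.95\,\tau(G)$ on $S(T)$. Let $M$ be the matrix $(\mu_jc_j)$, with columns indexed by $T$ and zero rows deleted. Every factorization $M_{jc}=u_j'a_c$ with $|a_c|\le1$ has $\sum_j|u_j|\ge0.95\,\tau(G)$.

Start from any factorization in dimension $\operatorname{rank}(M)\le d$. Minimize $\sum_j(u_j'H^{-1}u_j)^{1/2}$ over positive definite $H$ with $a_c'Ha_c\le1$ for all $c$. The feasible set is bounded because the $a_c$ span the space. The objective tends to infinity near singular matrices because the $u_j$ span it. So the minimum is attained, and after a change of coordinates it is attained at the identity.

The constraints are linear in $H$. Hence there are multipliers $\omega_c\ge0$, vanishing unless $|a_c|=1$, such that

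$$\Lambda:=\sum_j\frac{u_ju_j'}{|u_j|}=\sum_c\omega_c\,a_ca_c'. \tag{16}$$

Taking traces gives $\psi:=\operatorname{tr}\Lambda=\sum_c\omega_c=\sum_j|u_j|\ge0.95\,\tau(G)$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Lambda$. Since $\sum_{k\le d}1/k\le1+\ln d$, some $k$ satisfies

$$k\beta_k\ge\psi/(1+\ln d). \tag{17}$$

Let the columns of $V$ be orthonormal eigenvectors for $\beta_1,\dots,\beta_k$. For a $k$-element set $C\subset T$, let $A_C$ have columns $a_c$, $c\in C$, and let $M_C$ be the corresponding submatrix of $M$. By Eq. 16 and the Cauchy–Binet formula,

$$\beta_k^k\le\det(V'\Lambda V)=\sum_C\det(V'A_C)^2\prod_{c\in C}\omega_c.$$

The products sum to at most $\psi^k/k!\le(e\psi/k)^k$. We can therefore fix $C$ with $|\det(V'A_C)|^{1/k}\ge(k\beta_k/(e\psi))^{1/2}$.

Let $O$ have rows $u_j'V/|u_j|$, each of norm at most one. Then $O'M_C=V'\Lambda A_C=\operatorname{diag}(\beta_1,\dots,\beta_k)V'A_C$. Let $\Sigma$ be the sum of the absolute values of the $k\times k$ minors of $M_C$. The Cauchy–Binet formula and Hadamard's inequality give

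$$\Sigma^{1/k}\ge|\det(O'M_C)|^{1/k}\ge\beta_k\big(k\beta_k/(e\psi)\big)^{1/2}. \tag{18}$$

The polar of the symmetric convex body $\Omega=\{y\in R^k\mid\|M_Cy\|_1\le1\}$ is the zonotope generated by the rows of $M_C$, whose volume is $2^k\Sigma$. By the Blaschke–Santaló inequality [20], the product of the two volumes is at most the squared volume of the Euclidean unit ball, and hence at most $(2\pi e/k)^k$. Put

$$\gamma=\max_{\lambda\in[0,1]^k}\ \min_{x\in\{0,1\}^k}\|M_C(\lambda-x)\|_1.$$

The integer translates of $\gamma\Omega$ cover $R^k$, so $\gamma^k\operatorname{vol}(\Omega)\ge1$. With Eqs. 17 and 18 this yields

$$\gamma\ge\frac{k\,\Sigma^{1/k}}{\pi e}\ge\frac{(k\beta_k)^{3/2}}{\pi e^{3/2}\psi^{1/2}}\ge\frac{\tau(G)}{15(1+\ln d)^{3/2}}.$$

Let $\lambda$ attain $\gamma$. In Eq. 15 use the columns $c\in C$, the values $v_c=\mu'c$, and $b=\sum_c\lambda_cc$. By Eq. 6, $\sup(D)\le-\mu'b$. For a feasible $x$ the vector $b-\sum_cx_cc$ is nonnegative, so the cost of $x$ exceeds $-\mu'b$ by

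$$\mu'\Big(b-\sum_cx_cc\Big)=\|M_C(\lambda-x)\|_1\ge\gamma.$$

(b) Put $q=\lfloor\nu/2\rfloor\ge\nu/4$ and $k=\lfloor\log_2(m/q)\rfloor$. Then $k\ge\max\{1,\log_2(m/\nu)\}$, so $2k\ge\ln(em/\nu)$. Take $k$ binary variables of unit value, subject to the $2^k$ constraints

$$\sum_{n=1}^k\Big(1+\frac{\varepsilon_n}{\sqrt k}\Big)\Big(x_n-\frac12\Big)\le0,\qquad\varepsilon\in\{-1,1\}^k.$$

The fractional point $x_n=1/2$ is feasible. For a feasible binary $x$, the constraint with $\varepsilon_n=2x_n-1$ gives $\sum_nx_n\le k/2-\sqrt k/2$. The gap is thus at least $\sqrt k/2$.

The columns are the images of the points $(1,e_n)$ of the Lorentz cone $\{(\alpha,y)\mid|y|\le\alpha\}$ under the map with coordinates $\alpha+\varepsilon'y/\sqrt k$. This map is nonnegative on the cone. Take $q$ copies of the problem, with disjoint variables and constraints, and add zero rows to reach $m$ constraints. Lemma 2 gives $\tau(G)\le2q\le\nu$, and the gap is at least $q\sqrt k/2\ge(\nu/12)\sqrt{\ln(em/\nu)}$. Q.E.D.

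Consider problems satisfying A1 through A3 whose terms all have steps in $(G,\delta)$. Over all $G$ with $\tau(G)\le\nu$, where $2\le\nu\le m$, the two propositions show that the worst gap has exact order $\delta\nu\sqrt{\ln(em/\nu)}$. For a single $G$ they determine it to within a factor $O((1+\ln m)^2)$. We do not know the best exponent of the logarithm in part (a).

Finally, for general terms $\delta$ cannot be replaced by $E$ in Eq. 7. Take linearly independent $c^1,\dots,c^d\in G$, and put $b=\frac12\sum_ic^i$ and

$$X_i=[0,1],\qquad h_i(x)=xc^i,\qquad f_i(x)=-L\|c^i\|_1x+4x(1-x),\qquad L>0.$$

These terms have steps in $(G,L\max_i\|c^i\|_1)$, while $E\le1$ and $\sup(D)\le-L\|b\|_1$. The cost of a feasible $x$ exceeds $-L\|b\|_1$ by

$$L\Big\|\sum_i\big(\tfrac12-x_i\big)c^i\Big\|_1+4\sum_ix_i(1-x_i),$$

and the minimum of this expression tends to $d$ as $L\to\infty$. Any estimate that goes below $dE$ for such terms must therefore use information about the costs beyond $E$.
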